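# Feedback Loops Act as Hidden Domains for the Moment Constraints of Random-Coefficient Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance constraints are a main tool for learning causal structure with latent variables. Dong et al. (2026) showed that, in an acyclic graph, they survive when the edge coefficients fluctuate independently from one observation to the next. With constant coefficients, trek separation also holds under feedback, so one might hope to allow both. We show that the extension can fail completely. If a graph is strongly connected and all its edges may be random, then independent, finitely valued coefficients generate every positive definite covariance matrix. A single directed cycle suffices. This construction uses nearly singular systems, but arbitrarily small fluctuations on such a graph already leave no entailed polynomial equation among moments of order two or higher. The cause is general: in every directed graph, independent coefficients entail the same polynomial moment constraints as coefficients that are arbitrarily dependent within each strongly connected component. We then characterize the surviving rank constraints for any set of random edges, and all surviving covariance equalities when every edge may be random. Throughout, noises are centered and the relevant moments are finite.

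## 1. Introduction and Related Work

A linear causal model forces certain polynomials in its covariances to vanish. These include partial covariances, tetrads and other minors, and they can reveal structure among unobserved variables (Silva et al., 2006; Sullivant et al., 2010; Dong et al., 2024). The classical theory assumes an acyclic graph with constant coefficients.

Each assumption has been removed separately. With constant coefficients, d-separation and trek separation remain valid in cyclic graphs (Spirtes, 1995; Draisma et al., 2013). For acyclic graphs, Dong et al. (2026) let every coefficient depend on an observed domain index and on its own independent noise. Their Theorem 1 states that the covariance matrices within a domain are exactly those of the constant-coefficient model. From it they derive a rank criterion (their Corollary 3) and transfer equality-based discovery methods to heterogeneous data (their Theorem 6). Conditioning on the domain is essential, since pooling domains makes the coefficients dependent and destroys tetrads (their Example 1).

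We ask how much of this theory extends beyond acyclic graphs. We find that feedback reproduces the effect of pooling inside a single domain, although the coefficients remain independent. Our contributions are as follows.

- We prove that, in any directed graph, independence of the coefficients within a strongly connected component contributes no polynomial constraint on moments of any order. This holds even for arbitrarily small fluctuations (Theorem 1).
- On any strongly connected graph with all edges random, we construct a model with any prescribed positive definite covariance. Such a graph entails no polynomial constraint on higher moments either (Theorem 2).
- We determine the surviving rank constraints for any set of random edges, and all covariance equalities when every edge may be random (Theorem 3). This yields a sharp condition for extending the equivalence of Dong et al., up to closure (Corollary 4).
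- We delimit these negative results. Small fluctuations violate the classical constraints only at fourth order (Proposition 5). Under regularity conditions, the full density retains structure that the moment equalities lose (Proposition 6).

## 2. Preliminaries

### 2.1. Problem Setting

We take the model of Dong et al. (2026, Definition 1), condition on one domain, and allow cycles.

**Definition 1** (Independent models). Let $\mathcal G$ be a directed graph on $\mathbf V=\{V_1,\dots,V_p\}$ with edge set $E$ and no self-loops, and let $R\subseteq E$. An *independent model* on $(\mathcal G,R)$ is

$$\mathbf V=H\mathbf V+g,\tag{1}$$

where $H_{ij}$ is the coefficient of $j\to i$ and is zero if that edge is absent. Coefficients outside $R$ are constants. Those in $R$ are random variables, possibly degenerate. The noises $g_i$ have mean zero and positive variance. All coefficients and noises are mutually independent, and $I-H$ is almost surely invertible.

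Each observation has its own draw of $(H,g)$. When we discuss moments up to order $d\ge2$, the entries of $H$, $(I-H)^{-1}$ and $g$ are assumed to have finite $d$-th moments.

A *component* is a strongly connected component of $\mathcal G$. A *loop edge* has both ends in the same component. For a component $S$, let $R_S$ be the set of edges of $R$ inside $S$.

**Definition 2** (Pooled models). A *pooled model* is defined like an independent model, except that the coefficients in each $R_S$ may have any joint distribution. These blocks remain independent of one another and of all other coefficients and noises.

In a pooled model, each component may therefore have its own unrecorded domain index that drives its coefficients.

A model is *finite* if every coefficient takes finitely many values. Throughout, $F$ denotes a constant coefficient matrix with $I-F$ invertible. A model is *$\eta$-close to $F$* if $|H_{ij}-F_{ij}|\le\eta$ almost surely for all $i,j$.

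Let $\Phi(\mathcal G,R)$ be the set of covariance matrices of independent models. The homogeneous covariance set is $\Theta(\mathcal G)=\Phi(\mathcal G,\emptyset)$. Any of the variables may be latent. One then applies Theorems 1–3 to the moments of the observed variables.

### 2.2. Notations and Paper Organization

*Table 1.* Graphical notation.

| Symbol | Meaning |
|---|---|
| $R$ | Edges whose coefficients may be random |
| $R_S$ | Edges of $R$ inside the component $S$ |
| $\mathrm{Hd}_S,\ \mathrm{Tl}_S$ | Heads and tails of the edges in $R_S$ |
| $\mathcal G^R$ | Completion of $\mathcal G$ (Definition 3) |

Section 3 describes the constraints under feedback, and Section 4 gives their consequences for causal discovery. Section 5 discusses earlier work. Proofs are in Appendix A, and limitations are in Appendix B.

## 3. Distributional Information under Feedback

### 3.1. Constraints in the Homogeneous Case

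A *trek* from $\mathbf A$ to $\mathbf B$ is a pair of directed paths with a common source, the first ending in $\mathbf A$ and the second in $\mathbf B$. A pair $(\mathbf C_A,\mathbf C_B)$ *t-separates* the two sets if, in every such trek, the first path meets $\mathbf C_A$ or the second meets $\mathbf C_B$. Let $\mathrm{ts}_{\mathcal G}(\mathbf A,\mathbf B)$ be the least value of $|\mathbf C_A|+|\mathbf C_B|$ over such pairs. For every directed graph,

$$\max_{\Sigma\in\Theta(\mathcal G)}\operatorname{rank}\Sigma_{\mathbf A,\mathbf B}=\mathrm{ts}_{\mathcal G}(\mathbf A,\mathbf B).\tag{2}$$

This is due to Sullivant et al. (2010) for acyclic graphs. The general case follows from Draisma et al. (2013, Corollary 3.12) and Menger's theorem. Two independent coefficients on a cycle are enough to break it.

**Example 1.** Take the latent cycle $L_1\to L_2\to L_3\to L_1$ with coefficients $a,b,c$ in that order. Add $X_1\to L_1$, $X_2\to L_2$, $L_2\to X_3$ and $L_3\to X_4$ with unit coefficients, and use unit noise variances. With $z=1/(1-abc)$,

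$$\Sigma_{\{X_1,X_2\},\{X_3,X_4\}}=\mathbb E\begin{pmatrix}az&abz\\ z&bz\end{pmatrix}.$$

For constant coefficients this matrix has rank one, because $L_2$ is a choke point. Now let $a$ and $b$ be independent and uniform on $a_\pm=a_0\pm\sigma$ and $b_\pm=b_0\pm\sigma$. Direct calculation gives

$$\det\Sigma_{\{X_1,X_2\},\{X_3,X_4\}}=\frac{-c\,\sigma^4}{\prod_{s,t\in\{+,-\}}(1-c\,a_sb_t)}.\tag{3}$$

The factor $z$ gives different weights to different combinations of $a$ and $b$. Under these weights the two coefficients are dependent.

### 3.2. Constraints Implied by Structure under Feedback

Our main result shows that, as far as polynomial constraints can tell, this reweighting can imitate any dependence.

**Theorem 1** (Feedback acts as a hidden domain). *Fix $\mathcal G$, $R$, $F$, $\eta>0$, $d\ge2$ and the noise distributions. For a polynomial $P$ in the moments of $\mathbf V$ of order at most $d$, the following are equivalent.*

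1. *$P$ vanishes on all finite independent models that are $\eta$-close to $F$.*
2. *$P$ vanishes on all independent models.*
3. *$P$ vanishes on all pooled models.*

The proof gives each random edge of a component one additional, rare value. These values are chosen so that $I-H$ is nearly singular when all of them occur together, but not when only some do. Feedback then amplifies that one combination. We call this a *resonance*.

If $F$ has spectral radius below one and $\eta$ is small, every realization in statement 1 is stable. Violations are also typical in the following sense. For small $\eta$, join any $\eta$-close independent model to one that violates $P$, by mixing the law of each coefficient and interpolating the constants. Then $P$ is analytic along the path, so it vanishes at only finitely many points.

**Theorem 2** (A strongly connected graph generates every covariance). *Let $\mathcal G$ be strongly connected, with $p\ge2$ and $R=E$.*

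*(a) Every positive definite $p\times p$ matrix is the covariance of an independent model in which each coefficient takes at most $p+|E|$ values.*

*(b) For every $d\ge2$, $F$ and $\eta>0$, no nonzero polynomial in the moments of orders $2,\dots,d$ vanishes on all finite independent models that are $\eta$-close to $F$. Here the noise distributions may vary.*

For a directed cycle, $\Theta(\mathcal G)$ has dimension at most $2p$, whereas $\Phi(\mathcal G,E)$ is the whole cone of dimension $p(p+1)/2$. Part (a) uses $2p$ values per edge in this case, which is optimal up to a constant factor. Indeed, $q$ values per edge give $2pq$ parameters, so $q\ge(p+1)/4$ is necessary.

### 3.3. Surviving Constraints and Their Graphical Implication

**Definition 3** (Completion). The graph $\mathcal G^R$ is obtained from $\mathcal G$ by two steps in each component $S$. First, add every edge $j\to i$ with $j\in\mathrm{Tl}_S$, $i\in\mathrm{Hd}_S$ and $i\ne j$. Second, add $|\mathrm{Hd}_S|$ latent roots, each with child set $\mathrm{Hd}_S$. We write $\Theta(\mathcal G^R)$ for the homogeneous covariance set of $\mathcal G^R$ restricted to $\mathbf V$.

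**Theorem 3** (Surviving covariance constraints). *Let $\mathcal G$ be any directed graph and $R\subseteq E$.*

*(a) $\Phi(\mathcal G,R)$ is contained in the closure of $\Theta(\mathcal G^R)$.*

*(b) For all $\mathbf A,\mathbf B\subseteq\mathbf V$, not necessarily disjoint,*

$$\max_{\Sigma\in\Phi(\mathcal G,R)}\operatorname{rank}\Sigma_{\mathbf A,\mathbf B}=\mathrm{ts}_{\mathcal G^R}(\mathbf A,\mathbf B).$$

*(c) If $R=E$, a polynomial vanishes on $\Phi(\mathcal G,E)$ if and only if it vanishes on $\Theta(\mathcal G^E)$.*

Part (b) reduces to (2) when $R=\emptyset$, and to Corollary 3 of Dong et al. (2026) when $\mathcal G$ is acyclic. By Theorem 1, its maximum is attained with arbitrarily small fluctuations. In Example 1, the completion adds the edge $L_1\to L_3$, which bypasses the choke point.

## 4. Implications for Causal Discovery

### 4.1. When the Homogeneous Constraints Can Be Reused

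Suppose all edges may be random. By Theorem 3(c), graphs with the same components and the same non-loop edges have the same covariance equalities. Methods based on these equalities cannot recover the wiring inside a component. By Theorem 2(a), no positive definite covariance excludes any strongly connected graph. This remains true with many domains if all mechanisms may vary across them.

With fewer random edges, the homogeneous theory may still apply. Some graphs have no constraints to lose, so we state the converse for a graph $\mathcal G^+$. It is obtained by giving every vertex a new parent that has no other edge.

**Corollary 4** (Exact boundary). *The following are equivalent.*

1. *In every component, all random loop edges have the same head.*
2. *$\Phi(\mathcal G^+,R)$ and $\Theta(\mathcal G^+)$ have the same closure.*
3. *The same minors vanish on $\Phi(\mathcal G^+,R)$ and on $\Theta(\mathcal G^+)$.*

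*Under condition 1, $\Phi(\mathcal G,R)$ and $\Theta(\mathcal G)$ also have the same closure.*

The equivalence of Dong et al. thus extends, up to closure, to one equation with random loop coefficients per component. In general it does not extend to two.

### 4.2. Size of the Violations

**Proposition 5** (Fourth-order bound). *Fix $F$, the noise variances, and a polynomial $P$ vanishing on $\Theta(\mathcal G)$. There are $\eta,C>0$ such that every independent model that is $\eta$-close to $F$ satisfies*

$$|P(\Sigma)|\le C\sum_{e\ne e'}\sigma_e^2\sigma_{e'}^2,$$

*where $\sigma_e^2$ is the variance of the coefficient of $e$.*

Equation (3) shows that this order is attained.

### 4.3. Information beyond Moment Equalities

Theorem 2 cannot be strengthened to say that strongly connected graphs place no restrictions on regular distributions.

**Proposition 6** (A surviving constraint on the density). *Consider an independent model whose noises have bounded continuous densities and with $\det(I-H)>0$ almost surely. Suppose $V_a$ and $V_b$ are nonadjacent and have no common child. With the other coordinates fixed, the density of $\mathbf V$ is a sum of at most $2^p$ products $\phi(x_a)\psi(x_b)$. If the two variables are adjacent or share a child, some such model admits no finite sum of this form.*

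## 5. Related Work

**Constraints in cyclic models:** Spirtes (1995) showed that d-separation can fail in nonlinear feedback systems. His counterexample multiplies variables around a loop and is the precursor of Example 1. His collapsed graph, and the later σ-separation (Forré & Mooij, 2017), treat a component as a unit, as Definition 3 does. These works concern conditional independence under general mechanisms. Our lower bounds use only linear mechanisms with independent coefficients, and they concern polynomial moment constraints. Spirtes (2013) gave sufficient conditions for rank constraints when the model is linear and acyclic below the choke sets. Proposition 6 starts from the Jacobian formula used by Spirtes (1995).

**Discovery with feedback:** Richardson (1996) gave a discovery algorithm based on d-separation in cyclic graphs. Recent work treats cycles together with latent variables in linear non-Gaussian (Dai et al., 2026) and Gaussian (Khorasani et al., 2026) models. The coefficients in these linear models are constant.

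**Random coefficients:** Kelejian (1974) and Masten (2018) study identification of coefficients or their distributions in simultaneous equations. Representing an averaged inverse by an effective deterministic system is standard in the physics of disordered media, where nonlocal corrections appear at fourth order (Elliott et al., 1974). Theorem 3(a) and Proposition 5 use that idea. To our knowledge, the resonance construction and the resulting Theorems 1, 2 and 3(b,c) are new.

## 6. Conclusion

Independent coefficient noise preserves covariance constraints in acyclic graphs, but inside a feedback loop it removes the same polynomial moment constraints as a hidden domain index. In a strongly connected graph with all edges random, none remain.

# Appendix

## A. Proofs

Order the components topologically, and let the subscript $<$ denote all components before $S$. Then

$$\mathbf V_S=M_S(H_{S,<}\mathbf V_<+g_S),\qquad M_S=(I-H_{SS})^{-1}.\tag{4}$$

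Let $f$ list the constants on the loop edges outside $R$. Call $f$ *small* if all its entries lie in $(0,1/p)$.

For fixed $f$, write $H_S(h)$ and $M_S(h)$ for $H_{SS}$ and $M_S$ as functions of the coefficients $h\in\mathbb R^{R_S}$. Call $h$ *regular* if $\Delta_S(h)=\det(I-H_S(h))\ne0$. For regular $h$, put

$$\Gamma_S(h)=\big(M_S(h),M_S(h)^{\otimes2},\dots,M_S(h)^{\otimes d}\big).$$

Let $\mathcal A_S$ be the affine hull of these points. By (4), in every pooled model the moments of $\mathbf V$ up to order $d$ are polynomials in the vectors $\mathbb E\Gamma_S$ and in the moments of the noises and non-loop coefficients.

The rows of $I-H_S(h)$ indexed outside $\mathrm{Hd}_S$ do not depend on $h$. Neither do the columns indexed outside $\mathrm{Tl}_S$. Let $\mathcal U_S$ and $\mathcal V_S$ be the orthogonal complements of these rows and of these columns, respectively. For every regular $h$,

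$$\mathcal U_S=M_S(h)\,\mathbb R^{\mathrm{Hd}_S},\qquad \mathcal V_S=M_S(h)^\top\mathbb R^{\mathrm{Tl}_S}.$$

The *Zariski closure* of a set is the common zero set of all polynomials that vanish on it. An unqualified closure is Euclidean.

### A.1. Proof of Theorem 1

In the next two lemmas, $f$ is small, $S$ is a component with $r=|R_S|\ge1$, and we drop the subscript $S$ from the objects above. Let $\rho$ denote spectral radius, and define the set of resonant points

$$\mathcal Y=\{h\in(0,\infty)^r:\rho(H(h))=1\}.$$

**Lemma 7** (Resonant points).

*(a) $\mathcal Y$ is a nonempty connected analytic manifold. Its projection onto any proper subset of the coordinates is an open map.*

*(b) On $\mathcal Y$, the eigenvalue $1$ of $H(h)$ is simple, with positive right and left eigenvectors $u(h),v(h)$ that depend analytically on $h$. The adjugate of $I-H(h)$ is a nonzero multiple of $uv^\top$. Every partial derivative of $\Delta$ is nonzero there.*

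*(c) The positive multiples of the vectors $u(h)$ form a nonempty open subset of $\mathcal U$. Those of the vectors $v(h)$ form a nonempty open subset of $\mathcal V$.*

*Proof.* For $h>0$, the matrix $H(h)$ is nonnegative and irreducible. By the Perron–Frobenius theorem, $\rho$ is a simple eigenvalue with positive eigenvectors $u,v$. Normalize them by $\sum_iu_i=1$ and $v^\top u=1$. Then $\rho,u,v$ are analytic in $h$, and $\partial\rho/\partial H_{ij}=v_iu_j>0$.

The row sums of $H(0)$ are below one, so $\rho(H(0))<1$. Every edge of $R_S$ lies on a cycle, so $\rho(H(th))\to\infty$ as $t\to\infty$. Each positive ray therefore meets $\mathcal Y$ exactly once, transversally. Hence $\mathcal Y$ is an analytic copy of an open simplex. By the implicit function theorem, any one coordinate on $\mathcal Y$ is locally a function of the others. This proves (a).

Since the eigenvalue is simple, the adjugate is a nonzero multiple of $uv^\top$. The partial derivatives of $\Delta$ are the negatives of entries of the adjugate. This proves (b).

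For (c), the equation $H(h)u=u$ is equivalent to

$$u=M(0)a,\qquad a=(H(h)-H(0))u.$$

Here $a$ is positive on $\mathrm{Hd}$ and zero elsewhere. Conversely, take any such $a$. Every vertex of $S$ can be reached from $\mathrm{Hd}$ by a possibly empty path of constant edges, so $u=\sum_{n\ge0}H(0)^na$ is positive. Choose $h>0$, row by row, with $(H(h)-H(0))u=a$. Then $H(h)u=u$, and so $h\in\mathcal Y$. The argument for $v$ is the transpose. ∎

**Lemma 8** (Product laws are Zariski dense). *Let $d\ge1$. Let $\mathcal X$ be the set of vectors $\mathbb E_\mu\Gamma$, where $\mu$ is a finitely supported product law whose support is regular. The Zariski closure of $\mathcal X$ is $\mathcal A$. For every $h\in\mathcal Y$, the direction space of $\mathcal A$ contains $(0,\dots,0,(uv^\top)^{\otimes d})$.*

*Proof.* Let $\mathcal Z\subseteq\mathcal A$ be the Zariski closure of $\mathcal X$, and consider the linear space

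$$\mathcal D=\{w:\mathcal Z+\mathbb Rw\subseteq\mathcal Z\}.$$

To show $w\in\mathcal D$, it suffices to show $x+cw\in\mathcal Z$ for all $x\in\mathcal X$ and $c>0$. Indeed, a polynomial identity then extends to all real $c$, and afterwards to all $x\in\mathcal Z$.

Fix $e\in R_S$, with coordinate vector $\mathbf 1_e$. Both $\Delta$ and the adjugate are affine in $h_e$. By Lemma 7(b), for $h\in\mathcal Y$ and $\delta\ne0$,

$$M(h+\delta\mathbf 1_e)=\delta^{-1}N(h)+N'(h),$$

where $N(h)$ is a nonzero multiple of $uv^\top$. Consequently

$$\Gamma(h+\delta\mathbf 1_e)=\sum_{i=0}^d\delta^{-i}C_i(h),\qquad C_d=(0,\dots,0,N^{\otimes d}),\tag{5}$$

with each $C_i$ continuous on $\mathcal Y$.

*Step 1: $C_j(h)\in\mathcal D$ for all $j\ge1$ and $h\in\mathcal Y$.* We use downward induction on $j$. Fix $x=\mathbb E_\mu\Gamma\in\mathcal X$ and $c>0$.

A *hybrid* of $h$ takes the coordinates of $h$ on a nonempty proper subset $D\subset R_S$, and those of a support point of $\mu$ elsewhere. For each of the finitely many patterns, the value of $\Delta$ at the hybrid is a polynomial in $h_D$. It is not the zero polynomial, because the support of $\mu$ is regular. By Lemma 7(a), the points $h$ whose hybrids are all regular are dense in $\mathcal Y$.

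Take such a point. For small $\varepsilon>0$, put $\delta=(\varepsilon^r/c)^{1/j}$. Draw a vector from $\mu$. Independently for each coordinate, with probability $\varepsilon$, replace it by the corresponding coordinate of $h+\delta\mathbf 1_e$. The result has a product law with regular support, and $\Gamma$ stays bounded on the hybrids as $\varepsilon\to0$. By (5), the expectation of $\Gamma$ under this law is

$$x+O(\varepsilon)+c\sum_{i=0}^d\delta^{j-i}C_i(h).$$

The terms with $i>j$ lie in $\mathcal D$ by induction, so we may subtract them and remain in $\mathcal Z$. Letting $\varepsilon\to0$ gives $x+cC_j(h)\in\mathcal Z$. By continuity this holds for every $h\in\mathcal Y$, which completes the induction.

*Step 2: $\mathcal D$ contains the direction space of $\mathcal A$.* Let $\ell$ be a linear form vanishing on $\mathcal D$. By (5) and Step 1, $\ell(\Gamma(h+\delta\mathbf 1_e))$ does not depend on $\delta$ when $h\in\mathcal Y$. By Lemma 7(a), these lines cover an open set. The rational function $\partial_e(\ell\circ\Gamma)$ therefore vanishes identically. Since $e$ was arbitrary, $\ell\circ\Gamma$ is constant, so $\ell$ vanishes on the direction space of $\mathcal A$.

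As $\mathcal Z$ is nonempty, it follows that $\mathcal Z=\mathcal A$. The last claim follows from $C_d(h)\in\mathcal D$. ∎

*Proof of Theorem 1.* The implications $3\Rightarrow2\Rightarrow1$ are immediate. Assume statement 1.

Fix the number of values of each random coefficient. Then $P$ is a rational function of these values, their probabilities and the constants. It vanishes on a nonempty open set, so it vanishes on all finite independent models.

Next fix a small $f$ and finite laws for the non-loop coefficients. Now $P$ is a polynomial in $(\mathbb E\Gamma_S)_S$ that vanishes on $\prod_S\mathcal X_S$. Applying Lemma 8 to one factor at a time shows that it vanishes on $\prod_S\mathcal A_S$. A factor with $R_S=\emptyset$ is a single point and needs no argument. Thus $P$ vanishes on all finite pooled models with small $f$. Since $P$ is rational in $f$, it vanishes on all finite pooled models.

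Finally, the mean of an integrable random vector is a convex combination of finitely many of its values. Apply this fact to each $\Gamma_S(h)$, and to the first $d$ powers of each non-loop coefficient. Every pooled model then has the same moments up to order $d$ as a finite one. ∎

### A.2. Proof of Theorem 2

*Proof of (a).* Fix a positive definite $\Sigma$, and put $q=p+|E|$.

*Step 1: choosing resonances.* Let $U$ be a $p\times q$ matrix with nonzero entries and columns $u_1,\dots,u_q$. Let $\Pi_1,\dots,\Pi_q$ be row-stochastic matrices whose positive entries correspond exactly to $E$. Define

$$H^{(l)}=\operatorname{diag}(u_l)\,\Pi_l\operatorname{diag}(u_l)^{-1}.$$

This matrix has the simple eigenvalue $1$, with right eigenvector $u_l$. Let $v_l$ be the left eigenvector with $v_l^\top u_l=1$. For a labeling $\lambda:E\to\{1,\dots,q\}$, let $H^\lambda$ take the coefficient of each edge $e$ from $H^{(\lambda(e))}$.

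We claim that the parameters can be chosen so that $UU^\top=\Sigma$ and $I-H^\lambda$ is invertible for every nonconstant $\lambda$.

As $u_l>0$ and $\Pi_l$ vary, $H^{(l)}$ ranges over all of $\mathcal Y$. A nonconstant labeling uses each label on a proper subset of $E$. By Lemma 7(a), $H^\lambda$ then ranges over an open subset of $\mathbb R^E$. So $\det(I-H^\lambda)$ is a nonzero rational function of the parameters. Fix the $\Pi_l$ so that all these determinants remain nonzero functions of $U$.

Now restrict to $U=\Sigma^{1/2}O$ with $OO^\top=I_p$. Since $q>p$, these matrices $O$ form a connected analytic manifold. Any $|E|$ columns of $O$ can take arbitrary sufficiently small values, because the remaining $p$ columns can restore $OO^\top=I_p$. Each determinant involves at most $|E|$ columns. Its numerator is therefore a nonzero analytic function of $O$, and so is each entry of $U$. Some $O$ avoids the zeros of all these functions. This proves the claim.

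*Step 2: approximating the covariance.* Keep $O$ and the $\Pi_l$ fixed. For $\Sigma'$ in a small closed ball around $\Sigma$, use $U=(\Sigma')^{1/2}O$. The entries and determinants above remain nonzero. For small $\tau>0$, put

$$\delta_l=\tau\,\|v_l\|\,q^{-|E|/2}.$$

Let each edge independently choose a uniform label $l$ and take its coefficient from $(1-\delta_l)H^{(l)}$. Give every noise variance $\tau^2$. This is an independent model.

Nonconstant labelings contribute $O(\tau^2)$ to its covariance. The constant labeling $l$ has probability $q^{-|E|}$, and

$$\big(I-(1-\delta_l)H^{(l)}\big)^{-1}=\delta_l^{-1}u_lv_l^\top+O(1).$$

It therefore contributes $u_lu_l^\top+O(\tau)$. The covariance $\Sigma_\tau(\Sigma')$ is continuous in $\Sigma'$ and equals $\Sigma'+O(\tau)$, uniformly on the ball.

*Step 3: exact equality.* For small $\tau$, the map $\Sigma'\mapsto\Sigma+\Sigma'-\Sigma_\tau(\Sigma')$ sends the ball into itself. By Brouwer's theorem it has a fixed point, at which $\Sigma_\tau(\Sigma')=\Sigma$. ∎

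*Proof of (b).* Use centered exponential noises. The $j$-th moment tensor of $\mathbf V$ is $\mathbb E[M^{\otimes j}]\,\mathbb E[g^{\otimes j}]$, which is linear in $\mathbb E\Gamma$. Let $\mathcal M_d$ be the image of $\mathcal A$ under the resulting map to symmetric tensors of orders $2,\dots,d$. By Theorem 1 and Lemma 8, a polynomial vanishing on the models in question vanishes on $\mathcal M_d$.

The affine space $\mathcal M_d$ projects onto $\mathcal M_{d-1}$, where $\mathcal M_1$ is a point. By Lemma 8, its direction space contains

$$\big(0,\dots,0,\ \mathbb E[(v^\top g)^d]\,u^{\otimes d}\big)$$

for every $h\in\mathcal Y$. The scalar factor is positive, because $v^\top g$ is centered and all its higher cumulants are positive. By Lemma 7(c), the multiples of $u$ cover an open subset of $\mathbb R^p$. Hence the tensors $u^{\otimes d}$ span all symmetric tensors of order $d$. By induction on $d$, $\mathcal M_d$ is the whole space. ∎

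### A.3. Proof of Theorem 3

For fixed $f$, let $\mathcal B_S$ be the set of matrices $K$ satisfying two conditions:

- $(I-H_S(h))K$ agrees with $I$ in the rows outside $\mathrm{Hd}_S$.
- $K(I-H_S(h))$ agrees with $I$ in the columns outside $\mathrm{Tl}_S$.

Neither condition depends on $h$. The set $\mathcal B_S$ is affine and contains the affine hull $\mathcal K_S$ of the matrices $M_S(h)$. A difference of two elements of $\mathcal B_S$ has its columns in $\mathcal U_S$ and its rows in $\mathcal V_S$. An invertible $K$ lies in $\mathcal B_S$ exactly when $K^{-1}$ agrees with $I-H_S(h)$ outside $\mathrm{Hd}_S\times\mathrm{Tl}_S$. In that case $K\,\mathbb R^{\mathrm{Hd}_S}=\mathcal U_S$.

A *reduced form* is a system

$$\mathbf V=K(\Lambda\mathbf V+\xi)+\zeta.\tag{6}$$

Here $K$ is constant and block diagonal with $K_S\in\mathcal B_S$, and $\Lambda$ is constant and supported on the non-loop edges. The scalars $\xi_i$ and the vectors $\zeta_S\in\mathcal U_S$ are centered and pairwise uncorrelated, and each $\xi_i$ has positive variance. The covariances of reduced forms are exactly the matrices

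$$\Sigma=W\operatorname{diag}(\omega)W^\top,\qquad W=(I-K\Lambda)^{-1}[\,K\ \ Z\,],\tag{7}$$

where $\omega>0$ and each column of $Z$ lies in one of the $\mathcal U_S$. Since $K\Lambda$ is nilpotent, $W$ is polynomial in $K$.

**Lemma 9** (Reduced forms).

*(a) Every homogeneous model on $\mathcal G^R$ is a reduced form, with $f$ given by its coefficients on the loop edges of $\mathcal G$ outside $R$.*

*(b) Every independent model on $(\mathcal G,R)$ is a reduced form.*

*(c) If $f$ is small and $K_S\in\mathcal K_S$ for all $S$, the covariance of (6) lies in the Zariski closure of $\Phi(\mathcal G,R)$.*

*Proof.* (a) Solve the equations within each component. The resulting inverse $K_S$ lies in $\mathcal B_S$. The new latent roots contribute a vector in $K_S\mathbb R^{\mathrm{Hd}_S}=\mathcal U_S$.

(b) Put $K_S=\mathbb EM_S$ and $\Lambda_{S,<}=\mathbb EH_{S,<}$, and define

$$\xi_S=g_S+(H_{S,<}-\Lambda_{S,<})\mathbf V_<,\qquad \zeta_S=(M_S-K_S)(H_{S,<}\mathbf V_<+g_S).$$

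Then (4) becomes (6), with $\zeta_S\in\mathcal U_S$ and $\operatorname{Var}\xi_i\ge\operatorname{Var}g_i>0$.

Reveal the components in order. Within $S$, first reveal $g_i$ and the non-loop coefficients into $i$, one vertex at a time. Then reveal $H_{SS}$. Each $\xi_i$ or $\zeta_S$ is determined at its own step and has mean zero given the earlier steps. So they are pairwise uncorrelated.

(c) Take $d=2$. Write a point of $\mathcal A_S$ as $\sum_lw_l(M_l,M_l\otimes M_l)$, where $M_l=M_S(h_l)$ and $\sum_lw_l=1$. It determines $K_S=\sum_lw_lM_l$ and the linear map $Q_S(X)=\sum_lw_lM_lXM_l^\top$. Let $\Omega=\operatorname{Cov}\xi$, and consider the recursion

$$\Sigma_{S,<}=K_S\Lambda_{S,<}\Sigma_{<,<},\qquad \Sigma_{SS}=Q_S(X_S),\qquad X_S=\Lambda_{S,<}\Sigma_{<,<}\Lambda_{S,<}^\top+\Omega_{SS}.$$

Points of the sets $\mathcal X_S$ produce covariances of independent models. By Lemma 8, points of the sets $\mathcal A_S$ produce matrices in the Zariski closure of $\Phi(\mathcal G,R)$.

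The covariance of (6) satisfies the same recursion with $\Sigma_{SS}=K_SX_SK_S^\top+\operatorname{Cov}\zeta_S$, and its matrices $X_S$ are positive definite. It remains to match this diagonal block. Choose any point of $\mathcal A_S$ with first coordinate $K_S$. Then

$$Q_S(X_S)-K_SX_SK_S^\top=\sum_lw_l(M_l-K_S)X_S(M_l-K_S)^\top.$$

Both this matrix and $\operatorname{Cov}\zeta_S$ are symmetric with columns in $\mathcal U_S$. Both vanish if $R_S=\emptyset$.

Otherwise, Lemma 8 lets us move the point by any multiple of $(0,(uv^\top)^{\otimes2})$. This keeps $K_S$ and adds a multiple of $(v^\top X_Sv)\,uu^\top$ to $Q_S(X_S)$. We have $v^\top X_Sv>0$. By Lemma 7(c), the matrices $uu^\top$ span all symmetric matrices with columns in $\mathcal U_S$. The diagonal block can therefore be matched. ∎

For an acyclic graph, $K=I$ and $\zeta=0$. Lemma 9(b) then recovers Theorem 1 of Dong et al. (2026) for centered noises.

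*Proof of Theorem 3(a).* Take the reduced form from Lemma 9(b). Suppose each $K_S$ is invertible and $K_S^{-1}$ has no zero on its diagonal. Multiply (6) by $K^{-1}$, and divide each row by its diagonal entry. Since $K_S^{-1}\zeta_S$ is supported on $\mathrm{Hd}_S$, the new latent roots can generate its covariance. Hence $\Sigma\in\Theta(\mathcal G^R)$.

The assumed property defines a Zariski open subset of $\mathcal B_S$. This subset contains $M_S(h)$ for regular $h$, so it is dense. Continuity of (7) gives the general case. ∎

*Proof of Theorem 3(b).* Let $k=\mathrm{ts}_{\mathcal G^R}(\mathbf A,\mathbf B)$. The upper bound follows from part (a) and (2).

For the lower bound, assume $k\ge1$. By (2), some $k\times k$ minor $\det\Sigma_{\mathbf A',\mathbf B'}$ is a nonzero rational function of the parameters on $\mathcal G^R$. Choose parameters with small $f$ at which it is nonzero, and take their reduced form. By the Cauchy–Binet formula,

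$$\det\Sigma_{\mathbf A',\mathbf B'}=\sum_{|J|=k}\det W_{\mathbf A',J}\,\det W_{\mathbf B',J}\prod_{j\in J}\omega_j.\tag{8}$$

Fix $J$ for which both minors of $W$ are nonzero. Keep $f,\Lambda,Z$ fixed. We show that each of these two minors can be kept nonzero while the blocks $K_S$ are moved into $\mathcal K_S$.

There is nothing to do when $R_S=\emptyset$. Otherwise, fix all blocks except $K_S$. A directed path cannot return to a component after leaving it, so the submatrix in question has the form

$$Y(K_S)=Y_0+LK_SL'.$$

Let $K^*$ maximize its rank over $\mathcal K_S$, and put $Y^*=Y(K^*)$. If $L\,\mathcal U_S$ lies in the column space of $Y^*$, no element of $\mathcal B_S$ gives a larger rank. The same holds if $L'^\top\mathcal V_S$ lies in the row space of $Y^*$.

Suppose neither inclusion holds. By Lemma 7(c), there are linear forms $\alpha$ and $\beta$, vanishing on the column and row spaces respectively, such that $\alpha(Lu(h))$ and $\beta(L'^\top v(h))$ are not identically zero on $\mathcal Y$. These functions are analytic and $\mathcal Y$ is connected, so both are nonzero at some $h$. Then

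$$Y(K^*+uv^\top)=Y^*+(Lu)(L'^\top v)^\top$$

has larger rank than $Y^*$. But $K^*+uv^\top\in\mathcal K_S$ by Lemma 8 with $d=1$, a contradiction.

The maximal ranks over $\mathcal K_S$ and $\mathcal B_S$ are therefore equal. Moving one block at a time shows that each of the two minors is a nonzero polynomial on the affine space $\prod_S\mathcal K_S$. Choose a point at which both are nonzero. Then (8) is a nonzero polynomial in $\omega$, so it is nonzero for some $\omega>0$. By Lemma 9(c), $\det\Sigma_{\mathbf A',\mathbf B'}$ does not vanish on all of $\Phi(\mathcal G,R)$. ∎

*Proof of Theorem 3(c).* One direction is part (a). For the other, note that $f$ is empty and $I=M_S(0)\in\mathcal K_S$.

For distinct $i,j\in S$, restrict $h$ to a simple path from $j$ to $i$. Then $M_S(h)$ is a polynomial. The coefficient of the product of all path weights is the matrix unit at $(i,j)$, which therefore lies in the direction space of $\mathcal K_S$. So $\mathcal K_S$ contains every matrix with unit diagonal.

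Take a reduced form in which the diagonal part $D$ of $K$ is invertible. Replacing $(K,\Lambda,\xi)$ by $(KD^{-1},D\Lambda,D\xi)$ leaves $\mathbf V$ unchanged and makes the diagonal equal to one. By Lemma 9(c), its covariance lies in the Zariski closure of $\Phi(\mathcal G,E)$. By continuity this holds for all reduced forms, and hence for all of $\Theta(\mathcal G^E)$ by Lemma 9(a). ∎

### A.4. Proof of Corollary 4

*Proof.* Under condition 1, the completion adds only latent roots with one child each. These can be absorbed into the noises, so $\Theta(\mathcal G^R)=\Theta(\mathcal G)$. Also $\Theta(\mathcal G)\subseteq\Phi(\mathcal G,R)$. Theorem 3(a) now shows that the closures agree. The same argument applies to $\mathcal G^+$, which gives $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate.

Suppose condition 1 fails. Take distinct $i,i'\in\mathrm{Hd}_S$, and let $x,x'$ be their new parents. In a homogeneous model, $\Sigma^{-1}=(I-F)^\top\Omega^{-1}(I-F)$, where $\Omega$ is the noise covariance. Since $x,x'$ are nonadjacent and have no common child, $(\Sigma^{-1})_{xx'}=0$ on $\Theta(\mathcal G^+)$.

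In the completion, give unit coefficients to $x\to i$, $x'\to i'$, and the edges from one new latent root to $i$ and $i'$. Set all other coefficients to zero. Absorbing that root into the noises gives $(\Sigma^{-1})_{xx'}=(\Omega^{-1})_{ii'}\ne0$. By Theorem 3(b), the corresponding cofactor of $\Sigma$ does not vanish on $\Phi(\mathcal G^+,R)$. So condition 3 fails. ∎

### A.5. Proof of Proposition 5

*Proof.* Choose $\eta$ so that $I-H$ is invertible on the closed box of radius $\eta$ around $F$. For $s\in[0,1]^R$, independently keep each coefficient with probability $s_e$, and otherwise replace it by its mean. The covariance is then

$$\Sigma(s)=\sum_{D\subseteq R}\Sigma_D\prod_{e\in D}s_e.$$

Here $\Sigma_D$ is obtained from the homogeneous covariance function by applying $\phi\mapsto\mathbb E\phi(h_e)-\phi(\mathbb Eh_e)$ for each $e\in D$, with the other coefficients at their means. By Taylor's formula, this operator integrates $\phi''$ against a positive measure of mass $\sigma_e^2/2$. The required mixed derivatives are bounded on the box, so $\|\Sigma_D\|=O(\prod_{e\in D}\sigma_e^2)$.

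The coefficient of $s^\alpha$ in $P(\Sigma(s))$ is therefore $O(\prod_e\sigma_e^{2\alpha_e})$. On a coordinate axis, at most one edge is random, so $P(\Sigma(s))=0$ by Corollary 4. Every nonzero monomial thus involves at least two edges. Setting $s=(1,\dots,1)$ gives the bound. ∎

### A.6. Proof of Proposition 6

*Proof.* Let $r_i$ be row $i$ of $I-H$, and let $\varphi_i$ be the density of $g_i$. The rows are independent, and the determinant is linear in each row. By a change of variables, the density of $\mathbf V$ is

$$\mathbb E\Big[\det(I-H)\prod_i\varphi_i(r_ix)\Big]=\det T(x),$$

where row $i$ of $T(x)$ is $\mathbb E[r_i\,\varphi_i(r_ix)]$.

This row depends only on $x_i$ and on the coordinates of the parents of $i$. Hence no row depends on both $x_a$ and $x_b$. Laplace expansion along the rows indexed by $a$ and its children gives at most $2^p$ products of the required form.

For the converse, keep only one edge joining the two variables, or their two edges into a common child. Use nonzero constant coefficients and Gaussian noises. With the other coordinates fixed, the density has the form $\phi(x_a)\psi(x_b)e^{cx_ax_b}$, with $\phi,\psi>0$ and $c\ne0$. Exponentials with distinct rates are linearly independent, so this is not a finite sum of products. ∎

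## B. Limitations

The models in Theorem 2(a) have nearly singular realizations, and their spectral radius need not stay below one. For small fluctuations around a stable system, our negative results concern equalities only. Inequalities may remain informative there, and Proposition 5 shows that violations can be small.

We do not restrict the shapes of the coefficient distributions, following Dong et al. (2026). A prescribed parametric family may entail more constraints, and so may invariance of some mechanisms across domains. Finally, when only some loop edges are random, we characterize the rank constraints graphically, but not all covariance equalities.
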